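# The RMR Complexity of Recoverable Mutual Exclusion When Some Bits Survive a Crash

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Woelfel proved that $n$-process recoverable mutual exclusion requires $\Omega(\log n/\log\log n)$ RMRs with read, write, compare-and-swap, fetch-and-store, and fetch-and-increment operations. In their model a crash erases the whole local state of a process. We ask what happens if $b$ bits of that state survive.

With the same operations, one bit reduces the worst-case RMR complexity to $O(1)$ in both the CC and the DSM model. The bit is the parity of the number of fetch-and-increments that the process has executed. Without fetch-and-store we obtain $O(1)$ in the DSM model and $O(\log^* n)$ in the CC model. These algorithms use unbounded arrays and counters.

In contrast, if fetch-and-increment is unavailable, or cannot change the surviving bits, then the deterministic RMR complexity is $\Theta(1+\log n/(b+\log\log n))$ for every $b$.

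## 1 Introduction

In the recoverable mutual exclusion (RME) problem of Golab and Ramaraju [12], processes compete for a lock in non-volatile shared memory. Each of them may crash, lose its local state, and restart. The cost of an algorithm is the worst-case number of remote memory references (RMRs) in a passage, on a cache-coherent (CC) or a distributed shared memory (DSM) machine.

Suppose the memory supports read, write, compare-and-swap (CAS), fetch-and-store (FAS), and fetch-and-increment (FAI). Without crashes, $O(1)$ RMRs suffice [18]. With crashes, $O(\log n/\log\log n)$ RMRs suffice [10, 14, 16], and Chan and Woelfel [6] proved that this is optimal. Chan, Giakkoupis, and Woelfel [4] extended the lower bound to arbitrary operations on single $O(\log n)$-bit words.

The adversary of [6] crashes a process in order to erase what it has just learned. This raises the question of *how much has to be erased*. To study it, we give each process a $b$-bit local variable, its *memento*, which a crash does not reset. Like any local variable, the memento can be updated as part of a step. The standard model is the case $b=0$.

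If $b$ is large enough to hold a response, then a process can resume a conventional lock where it was interrupted. A single bit looks much less useful, because it holds neither a ticket nor the name of a predecessor in a queue. Nevertheless, one bit removes the lower bound, even if it never depends on a response.

**Theorem 1.** *Suppose each process has a one-bit memento that is flipped by each of its FAI steps and by no other step. Then there are starvation-free RME algorithms with critical section re-entry whose RMR complexity is*

- *(a) $O(1)$ in the CC model, using read, write, CAS, FAI, and FAS;*
- *(b) $O(1)$ in the DSM model, using read, write, CAS, and FAI;*
- *(c) $O(\log^* n)$ in the CC model, using read, write, CAS, and FAI.*

*The algorithms use unbounded arrays. In (a) and (b), each object holds $O(\log(n+m))$ bits when $m$ super-passages have begun.*

It is essential that the bit is attached to FAI. Bits recorded by the other operations are worth far less, and we determine their value up to a constant factor.

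**Theorem 2.** *Consider a deterministic deadlock-free RME algorithm with $b$-bit mementos that uses read, write, CAS, FAS, and FAI, and in which no FAI step changes a memento. In both the CC and the DSM model, its RMR complexity is*
$$\Omega\left(1+\frac{\log n}{b+\log\log n}\right).$$
*This holds even if objects are unbounded, and each process begins at most one super-passage and crashes at most once. For every $b$, the bound is attained by an algorithm that uses only read, write, CAS, and FAS.*

The theorem of [6] is the case $b=0$, where the bound treats FAS and FAI alike. One bit separates them. Together with registers and CAS, FAI then yields constant or almost constant complexity. FAS remains at $\Theta(\log n/\log\log n)$, and needs $\Theta(\log n)$ bits to reach a constant.

Constant RMR complexity was previously known in the amortized sense [5], for system-wide crashes [11, 15], and with instructions that update two memory words atomically [10, 13]. One such instruction, FASAS, saves the entire response of a FAS in non-volatile memory. Theorem 2 shows that a constant fraction of a process ID must indeed be saved on that route. Theorem 1 shows that on another route no part of any response is needed. We do not claim that current hardware provides our bit, although a program counter that is saved precisely at a crash would provide it.

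The bit is a weak form of *detectability* [2, 9], which lets a recovering process learn whether its interrupted operation took effect and, if so, its response. Our algorithms imply that in the standard model the first piece of information is already expensive. Consider a counter with methods Read() and Inc($j$), where each process numbers its increments $j=1,2,\dots$ and repeats any call that a crash interrupts. The counter is *exactly-once* if it is linearizable when all calls of Inc($j$) by one process count as a single increment, which takes effect before any of them returns. Increments return nothing. Calls may block, but they must terminate in fair executions with finitely many crashes.

**Corollary 3.** *Let $b=0$. In every deterministic implementation of an exactly-once counter from read, write, CAS, FAS, and FAI, some call incurs $\Omega(\log n/\log\log n)$ RMRs. This holds in both the CC and the DSM model.*

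## 2 Preliminaries

Apart from the mementos, we use the model of [6]. There are $n\ge4$ asynchronous deterministic processes with IDs $1,\dots,n$. In a step, a process applies at most one atomic operation to a shared object and updates its local state according to the response.

- FAS($R,x$) writes $x$ to $R$ and returns the old value.
- FAI($R$) adds one to $R$, if $R$ holds an integer, and returns the old value.
- CAS($R,x,y$) replaces the value of $R$ by $y$ if it equals $x$, and reports whether it did.

A process leaves the *remainder section* by calling Enter(). When this call returns, the process is in the *critical section*, and it later calls Exit() to get back to the remainder section. Calling a method is a local step, and a method returns with its last step.

A crash resets all local variables except the memento, which is initially zero. A process that crashes outside the remainder section calls Recover(). This method takes it to the critical section or, if it has already called Exit(), possibly to the remainder section. A *super-passage* lasts from a call of Enter() until the process is back in the remainder section. Crashes divide it into *passages*.

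An execution is *fair* if every process outside the remainder section keeps taking steps. We use the following properties.

- *Mutual exclusion:* At most one process is in the critical section at any time.
- *Deadlock-freedom:* In a fair execution with finitely many crashes, whenever a call is pending, some call later returns.
- *Starvation-freedom:* In a fair execution with finitely many crashes per super-passage, every super-passage ends.
- *Critical section re-entry:* A process that crashes in the critical section is the next one to enter it.

In the CC model, a read gives the reader a valid cache copy of the object, and any other operation invalidates all copies. Every operation is an RMR, except for a read by a process with a valid copy. It will not matter whether a crash empties the cache. In the DSM model, every object has an owner, and an operation is an RMR unless the owner applies it. The *RMR complexity* of an algorithm is the largest number of RMRs that a process incurs in one passage. Logarithms are binary.

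## 3 The One-Bit Algorithms

We prove Theorem 1 with one algorithm in three versions, A, B, and C, which correspond to parts (a), (b), and (c).

### 3.1 Overview of the Algorithm

The adversary of [6] hides a FAI by passing it off as the FAI of another process, which crashes and cannot tell whether it took that step. Our bit prevents this. Responses may still be lost, but every increment happens exactly once. Two counters can therefore certify that nobody is inside a given piece of code, without identifying the processes that were there.

We use this to form batches. Processes join the open batch and elect a leader by CAS. In its turn, the leader opens the next batch and waits until nobody is in the middle of joining. This is a grace period in the sense of read-copy update [17]. Grace periods were used for memory reclamation in RME in [8]. Here they ensure that a process never has to retry merely because it is slow.

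The leader must then find the members of its batch. In versions B and C they put their names into a bag that belongs to the leader.

In version A they line up with FAS, and each becomes a child of its predecessor. A process that loses the name of its predecessor waits for the grace period to end and joins a later batch, taking its descendants along. It can afford this because its crash has started a new passage, and its descendants pay nothing. The algorithms of [10, 14] also reattach queue fragments, but they scan all potential competitors in order to do so.

In every version, the lock is finally passed through the leader's tree in depth-first order.

### 3.2 Algorithm Details

**Recovery:** We use checkpoints, a standard technique (see, e.g., [3]). An *instruction* is either one operation or a loop "await $Z$" that reads a flag $Z$ until it is true. Each process owns a checkpoint register. At the beginning of Enter() and Exit(), and after each instruction, it writes its program counter, its local variables, and its memento there. Both methods return with such a write, and Enter() first reloads the variables from the register.

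Recover() reads the checkpoint and continues from the stored state. If that state is in the remainder section, it starts Enter(). If it is in the critical section, it returns there. Otherwise, it handles the next instruction as follows.

- **(P1)** A read, write, CAS, or await is executed. Such an instruction may thus be executed several times in a row, with the same arguments. The last response is used.
- **(P2)** A FAI is executed if the memento equals its stored copy. Otherwise it has been executed already, and its response is taken to be the special value *lost*. Thus each FAI is executed exactly once.
- **(P3)** A FAS is skipped, and its response is taken to be *lost*. Thus each FAS is executed at most once.

Only the first instruction of a passage can return *lost*. From now on we regard a super-passage as one run of the program, subject to (P1)–(P3). An instruction is complete when the checkpoint after it has been written.

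**Shared objects:** We call a super-passage a *request*, and name it by a process ID and a sequence number. The algorithm uses:

- counters $\mathit{In}$ and $\mathit{Out}$, initially 0, and a register $\mathit{Open}$, initially 1;
- for each batch number $e\ge0$, objects $\mathit{Lead}[e]$ and $\mathit{Tail}[e]$, initially $\bot$, and flags $\mathit{Turn}[e]$ and $\mathit{Sealed}[e]$;
- for each request $r$, flags $\mathit{Go}[r]$ and $\mathit{Back}[r]$ and an empty bag $\mathit{Bag}[r]$, all owned by the process of $r$.

All flags are initially false, except for $\mathit{Turn}[1]$.

In the CC model, Raise($Z$) sets flag $Z$ to true, and Wait($Z$) awaits it. In the DSM model, only the request stored in $\mathit{Lead}[e]$ will wait for a flag $Z$ of batch $e$, so we can follow the Signal object of [14]. Raise($Z$) sets $Z$ and then reads $\mathit{Lead}[e]$. If it finds a request, it also sets a copy of $Z$ owned by that request's process. Wait($Z$) reads $Z$ and, if it is false, awaits the local copy. In that case every raiser finds the waiter in $\mathit{Lead}[e]$, so no signal is missed.

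**Bags:** A bag supports Insert($r$) and Remove(), neither of which waits. Successive Remove calls must return each inserted request once, and $\bot$ afterwards. We require this of $\mathit{Bag}[u]$ only under the following conditions.

- **(B1)** The first Remove is called by $u$, and all Insert calls end before it begins.
- **(B2)** Remove calls do not overlap.
- **(B3)** The inserted requests belong to distinct processes.
- **(B4)** In version A, Insert calls do not overlap.

We implement the bags in Section 3.3. The code for a request $r$ follows.

```
Enter():
 1  repeat
 2      FAI(In)
 3      e ← Open
 4      CAS(Lead[e], ⊥, r);  ℓ ← Lead[e];  u ← ℓ
 5      if ℓ ≠ r then
 6          (version A only)  u ← FAS(Tail[e], r);  if u = ⊥ then u ← ℓ
 7          if u ≠ lost then Bag[u].Insert(r)
 8      FAI(Out)
 9      Probe()
10      if u = lost then Wait(Sealed[e])
11  until u ≠ lost
12  if ℓ = r then
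13      Wait(Turn[e]);  Open ← e+1;  Probe();  Wait(Sealed[e])
14  else await Go[r]
15  c ← Bag[r].Remove()
16  if c ≠ ⊥ then { Go[c] ← true;  await Back[r] }

Exit():
17  if ℓ = r then Raise(Turn[e+1])
18  else c ← Bag[u].Remove()
19       if c ≠ ⊥ then Go[c] ← true else Back[u] ← true

Probe():
20  g ← Open;  o ← Out;  i ← In
21  if o = i then Raise(Sealed[g−1])
```

### 3.3 Proof Details

**Definitions:** A *visit* is the interval from a FAI in line 2 to the following FAI of the same request in line 8. It is an *$e$-visit* if line 3 returns $e$. By (P2), $\mathit{In}-\mathit{Out}$ always equals the number of visits in progress.

The request stored in $\mathit{Lead}[e]$, which changes only once, is the *leader* of batch $e$. If $r$ calls $\mathit{Bag}[u]$.Insert($r$), then $u$ is the *parent* of $r$. A request leaves the loop after the first visit in which it becomes a leader or gets a parent, and it cannot do both. The batch of that visit is its *final batch*.

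**Lemma 4.**

- *(a) $\mathit{Open}$ never decreases. When the leader of batch $e$ completes line 13, the flags $\mathit{Sealed}[1],\dots,\mathit{Sealed}[e]$ are all true.*
- *(b) Once $\mathit{Sealed}[e]$ is true, $\mathit{Open}>e$, and no $e$-visit is in progress or begins later.*

*Proof.* Only the leader of batch $e$ writes $e+1$ to $\mathit{Open}$, and it does so after $\mathit{Turn}[e]$ is raised. For $e>1$, that flag is raised only by the leader of batch $e-1$, after it has completed line 13. Part (a) follows by induction.

For (b), consider a Probe that raises $\mathit{Sealed}[e]$. It reads $\mathit{Open}=e+1$, then reads $o$ from $\mathit{Out}$ at some time $\tau$, and then reads $o$ from $\mathit{In}$. Since $\mathit{In}$ never decreases, $\mathit{In}\le o=\mathit{Out}$ at time $\tau$. So no visit is in progress at time $\tau$, and every later visit reads a value greater than $e$ in line 3. ∎

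By line 10 and Lemma 4(b), successive visits of a request have strictly increasing batch numbers. In particular, a request applies at most one FAS to each $\mathit{Tail}[e]$, and the leader of batch $e$ applies none.

**Lemma 5.**

- *(a) The parent relation has no cycle.*
- *(b) If $u$ is the leader of batch $e$ or one of its descendants, then every Insert on $\mathit{Bag}[u]$ takes place in an $e'$-visit with $e'\le e$.*
- *(c) Condition (B4) holds.*

*Proof.* Suppose $r$ gets parent $u$ in an $e'$-visit. Then $r$ obtained the name $u$ from $\mathit{Lead}[e']$ or $\mathit{Tail}[e']$, so $u$ began an $e'$-visit before $r$ called Insert. Hence the final batch of $u$, if it has one, is at least $e'$. Final batches thus never decrease from child to parent, and (b) follows.

On a cycle, all requests would have the same final batch $e'$, and none would be a leader. Each would then have applied its FAS to $\mathit{Tail}[e']$ after its parent did, which is impossible. This proves (a).

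In version A, a request $u$ gets at most one child per batch. If $u$ leads the batch, only the first FAS can produce a child of $u$. Otherwise, only the FAS that directly follows that of $u$ can. Suppose $u$ gets children in batches $e'<e''$. The second Insert begins after the $e''$-visit of $u$ begins. By then $u$ has waited for $\mathit{Sealed}[e']$ in line 10, so the first Insert has ended by Lemma 4(b). ∎

**Lemma 6.** *The algorithm satisfies mutual exclusion, critical section re-entry, and (B2).*

*Proof.* Say that a request *receives the token* when it completes a wait for a $\mathit{Turn}$, $\mathit{Go}$, or $\mathit{Back}$ flag. It *passes the token* when it executes an instruction that sets such a flag. We do not count repetitions under (P1) or writes to local copies.

Each request alternates between receiving and passing, and it receives first. Each of these flags is waited for at most once, and only one of them is initially true. So the number of receipts never exceeds the number of passes by more than one. Hence at most one request holds the token at any time.

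A request holds the token throughout its Remove calls and whenever it is in the critical section. A crash does not pass the token. After a crash in the critical section, Recover() returns there directly. ∎

**Lemma 7.** *Conditions (B1) and (B3) hold.*

*Proof.* We use induction on the length of the execution, so we may assume that all bags have behaved correctly so far. Then $\mathit{Go}[c]$ is set only after $c$ has been removed from its parent's bag. A child calls Remove on that bag only after its own $\mathit{Go}$ flag is set. So the first Remove on $\mathit{Bag}[u]$ is called by $u$, in line 15.

It also follows that a request other than a leader reaches line 15 only after its parent has. Therefore, when $u$ reaches line 15, it is the leader of some batch $e$ or a descendant of that leader, and the leader has completed line 13. By Lemmas 4 and 5(b), all Insert calls on $\mathit{Bag}[u]$ have ended, and no more will begin. This is (B1).

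No child of $u$ can finish before the first Remove on $\mathit{Bag}[u]$, and no request becomes a child of $u$ afterwards. So two children of $u$ cannot belong to the same process. ∎

**Lemma 8.** *The algorithm is starvation-free.*

*Proof.* Consider a fair execution in which each request crashes finitely often. Every visit ends, because lines 2–8 contain no wait. Every request makes finitely many visits, because each repetition of the loop requires a crash.

Suppose batch $e$ has a leader $\ell$, and $\mathit{Turn}[e]$ is true at some point. We first show that $\mathit{Sealed}[e]$ is eventually raised. If not, then $\ell$ writes $e+1$ to $\mathit{Open}$ and holds the token forever. No request enters the critical section any more, so the execution has finitely many requests and finitely many visits. Among all increments of $\mathit{Out}$ and the first write of $e+1$ to $\mathit{Open}$, take the step that occurs last. From then on, $\mathit{Open}=e+1$ and $\mathit{In}=\mathit{Out}$. The request that took this step goes on to execute Probe, which raises $\mathit{Sealed}[e]$. This is a contradiction.

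So $\ell$ reaches line 15. By Lemmas 4 and 5(b), its tree of descendants is then fixed and finite. We claim that if a request $u$ of this tree reaches line 15, then $u$ and all its descendants finish. We use induction on the height of $u$. A leaf enters the critical section at once, and Exit() contains no wait. Any other $u$ sets the $\mathit{Go}$ flag of a child. Each child whose flag is set reaches line 15, and by induction it finishes along with its descendants. In line 19 it sets the flag of another child or, if none is left, sets $\mathit{Back}[u]$. Then $u$ finishes too. This proves the claim, and in particular $\ell$ raises $\mathit{Turn}[e+1]$.

If there is an $e$-visit, then each of the batches $1,\dots,e$ gets a leader. By induction on the batch number, these batches are all sealed, and their leaders' trees finish. Thus no request waits forever in line 10, and every request becomes a leader or gets a parent.

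Finally, suppose some request is not in a leader's tree. By Lemma 5(a) it has infinitely many ancestors, none of them a leader. By the proof of Lemma 7, none of them reaches line 15. But at most $n$ requests can remain unfinished forever, one for each process. ∎

**The bag of version A:** By (B1), (B2), and (B4), no two calls on a bag overlap. We use a sequential linked stack, which needs $O(1)$ reads and writes per call. Repeating a write under (P1) has no effect, because the caller has exclusive access. The same remark applies to the Remove calls below.

**The bag of version B:** The bag has an array with one cell for each process. Insert($r$) writes $r$ into the cell of its process, which is safe by (B3). The first Remove scans the array and builds a stack of the requests that it finds. By (B1) the owner executes this scan, so it takes $O(n)$ steps but no RMRs. Every Remove, including the first, then pops the stack with $O(1)$ RMRs. A wake-up chain is built in local memory in a similar way in [8].

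**The bag of version C:** We define an *$N$-bag* recursively. It assumes that the inserted requests come with distinct *ports* in $\{0,\dots,N-1\}$. Version C uses $n$-bags, where process $p$ has port $p-1$.

Every $N$-bag has a counter $\mathit{Size}$. Insert begins with FAI($\mathit{Size}$). Remove returns $\bot$ if $\mathit{Size}=0$, and otherwise begins by decrementing $\mathit{Size}$ with a read and a write. For $N\le3$, the requests are kept in an array indexed by port.

For $N\ge4$, let $T=\lceil\log N\rceil+1<N$. The bag has a counter $\mathit{Ticket}$, initially 0, and $T$-bags $B_0,B_1,\dots$. It also has a complete binary tree with $T$ levels, whose nodes are initially $\bot$. The tree is used as a digital search tree [7].

To insert $r$ with port $x$, a process walks from the root towards leaf $x$, and does the following at each node $z$.

1. It executes CAS($z,\bot,r$) and reads $z$. If $z$ contains $r$, the insertion ends.
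2. Otherwise it draws a ticket $y\leftarrow$ FAI($\mathit{Ticket}$). If the ticket is *lost*, it moves to the next node. If not, it inserts $r$ into $B_{\lfloor y/T\rfloor}$ with port $y\bmod T$, and the insertion ends.

No other request reaches leaf $x$. So the walk ends there at the latest, and a request draws fewer than $T$ tickets. Distinct tickets give distinct ports within a sub-bag. The parent of every occupied node is occupied.

The Remove calls share a stack of nodes, a stack of sub-bags, and a cursor. The first call puts the root on the node stack and sets the cursor to $\lceil \mathit{Ticket}/T\rceil-1$. A call that finds $\mathit{Size}>0$ continues as follows.

1. If the cursor has a value $j\ge0$, the call *inspects* $B_j$. That is, it pushes $B_j$ if the size of $B_j$ is positive, and it decrements the cursor in either case.
2. If the node stack is not empty, the call pops a node, pushes its occupied children, and returns its content. Otherwise it returns a request removed from the top sub-bag, and pops that sub-bag if it has become empty.

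**Lemma 9.** *The $N$-bag is correct, and a call on it executes $O(\log^* N)$ instructions in any one passage.*

*Proof.* By induction the sub-bags are correct. It suffices to show that the two stacks are never both empty in step 2. Suppose they are, after $k$ requests have been removed. Then every request that was placed in the tree or in an inspected sub-bag is among those $k$.

Some request remains, so some sub-bag has not been inspected. Hence exactly $k+1$ sub-bags have been. They correspond to a suffix of the tickets drawn, and this suffix has at least $kT+1$ tickets. A request that drew a ticket of the suffix, lost or not, was placed either in the tree or in the sub-bag of its last ticket. That last ticket also lies in the suffix. So the request is one of the $k$ removed ones. But these requests drew at most $kT$ tickets in total, a contradiction.

The recursion has depth $O(\log^* N)$, and Remove executes $O(1)$ instructions per level. Insert moves to another node only after losing a ticket, which happens at most once per passage. Apart from that, it also executes $O(1)$ instructions per level. ∎

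**Analysis:** An iteration of lines 1–11 without a crash ends the loop. So a passage overlaps at most two iterations. It contains $O(1)$ bag calls and $O(1)$ other instructions.

In the CC model an await costs at most two RMRs per passage, because every write to a flag sets it to true. Checkpoints add one RMR per instruction. In the DSM model, line 10 never waits, and all awaits and checkpoints are local. The three RMR bounds follow.

When $m$ requests have begun, $\mathit{Open}\le m+1$, because a request leads at most one batch. Each request visits each batch at most once, so $\mathit{Out}\le\mathit{In}\le m(m+1)$. In versions A and B, every object holds $O(1)$ such numbers, process IDs, or request names. This completes the proof of Theorem 1.

*Proof of Corollary 3.* Versions A and B apply FAI only to $\mathit{In}$ and $\mathit{Out}$, and they ignore the responses. Replace these two objects by exactly-once counters. Keep the increment numbers in the checkpoint, and repeat interrupted calls as in (P1). The proofs above remain valid, with linearization points in place of the steps on $\mathit{In}$ and $\mathit{Out}$. The resulting RME algorithm needs no memento, and a passage consists of $O(1)$ counter calls and $O(1)$ further RMRs. Now apply Theorem 2 with $b=0$. ∎

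## 4 The Tradeoff Proof

Fix an algorithm as in Theorem 2.

**Assumptions:** We consider only executions in which each process begins at most one super-passage and crashes at most once. Some RMR is clearly needed for mutual exclusion. Let $t\ge1$ bound the number of RMRs per passage in these executions. We treat a write as a FAS whose response is ignored, so there are four operation types.

**Definitions:** Let
$$K=2^b(8t+1)+1\qquad\text{and}\qquad M=16K(2t+3).$$
The *view* of a process consists of its local state and, in the CC model, its valid cache copies with their values.

### 4.1 Overview of the Proof

We show that $n<M^{t+1}$. The round structure is due to Anderson and Kim [1]. From Chan and Woelfel [6] we take the idea of keeping one execution for every subset of the active processes, and the idea of hiding a step behind steps of processes that then crash.

The additional difficulty is that the crashed processes must have the same mementos whether or not the hidden step took place. We arrange this by the pigeonhole principle, at the price of a factor $2^b$ in the number of active processes per round. The proof is self-contained.

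### 4.2 Proof Details

**Invariants:** An *$i$-family* consists of a set $A$ of *active* processes, an execution $E_S$ for each $S\subseteq A$, and, for each object, at most one active process called its *guardian*. The following must hold for all $S\subseteq A$.

- **(I1)** In $E_S$, each process begins at most one super-passage and crashes at most once. At the end, every process outside $S$ is in the remainder section.
- **(I2)** In $E_S$, each $p\in S$ calls Enter(), neither crashes nor calls Exit(), and incurs at least $i$ RMRs.
- **(I3)** Each $p\in S$ has the same view after $E_S$ as after $E_{\{p\}}$.
- **(I4)** The value of an object after $E_S$ depends only on whether $S$ contains its guardian. If it has no guardian, its value does not depend on $S$.
- **(I5)** In the DSM model, an active process is the guardian of all objects that it owns.

We can *restrict* a family to any $A'\subseteq A$, by keeping the executions $E_S$ with $S\subseteq A'$ and the guardians in $A'$. This preserves the invariants.

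**Base Case:** Let all processes be active, and let $E_S$ consist of the Enter() calls of the processes in $S$. In the DSM model the guardians are the owners, and in the CC model there are none. This is a 0-family.

We now turn an $(i-1)$-family with $|A|\ge2$ into an $i$-family with at least $|A|/M$ active processes.

**$i$-th Iteration (Setup Phase):** For each $p\in A$, run $p$ alone after $E_{\{p\}}$ until it is in the critical section or its next step is an RMR. By (I1) and deadlock-freedom, this run is finite. Append to each $E_S$ the runs of all $p\in S$, in order of their IDs.

In the CC model, these runs only read cached values, and they change no object or cache. In the DSM model, $p$ accesses only its own objects. By (I4) and (I5), these have the same values after $E_S$ as after $E_{\{p\}}$, and the other runs do not touch them. In both models, $p$ therefore behaves in the same way for all $S\ni p$, and the invariants are preserved.

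By mutual exclusion in $E_A$, at most one active process is now in the critical section. Restrict the family to the others, and let $a\ge|A|/2$ be their number. Each of them, $p$, is about to incur an RMR on some object $R_p$, its *target*. Let $d$ be the number of distinct targets.

**$i$-th Iteration (Low Contention Phase, if $d\ge a/(8K)$):** Choose one process for each target. Join two chosen processes $p\ne q$ by an edge if $q$ is the guardian of $R_p$ or has a valid copy of $R_p$. An active process has at most $t$ valid copies, and the targets are distinct. So there are at most $(t+1)d$ edges. By Turán's theorem, there is an independent set of size at least
$$\frac{d}{2t+3}\ge\frac{|A|}{M}.$$

Restrict the family to this set, and append to each $E_S$ one step of every $p\in S$. The object $R_p$ has no guardian other than possibly $p$. So $p$ gets the same response, and leaves the same value, for all $S\ni p$. For $S\not\ni p$, the object is unchanged. The step of $p$ does not affect the cache of any other active process. Making $p$ the guardian of $R_p$ thus yields an $i$-family.

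**$i$-th Iteration (High Contention Phase, if $d<a/(8K)$):** Discard the guardians of all targets. From the remaining active processes, form as many disjoint *groups* of exactly $K$ processes as possible, such that the members of a group have the same target and the same operation type. At most $d+4d(K-1)<a/2$ processes are discarded or left over. So we get groups $G_1,\dots,G_h$ with $h>a/(2K)$.

Restrict the family to the union of the groups. The targets now have no guardians, so their values do not depend on $S$.

**Lemma 10.** *For every group $G$ and every value $v$ of its target, there are disjoint sets $X,Q\subseteq G$ with $1\le|X|\le2$ and $|Q|\ge8t$, a schedule $\sigma$, and a schedule $\sigma^q$ for each $q\in Q$, such that:*

- *(a) $\sigma$ consists of one step of each process in $X$, and $\sigma^q$ consists of one step of $q$ and at most one step of each process in $X$;*
- *(b) starting from target value $v$, both schedules leave the same value in the target and the same memento in each process of $X$.*

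*Proof.* In the first three cases below, $X=\{x\}$ for some $x\in G$, $Q=G\setminus\{x\}$, and $\sigma=x$.

*Read.* Take any $x$, and let $\sigma^q=xq$.

*FAI.* Take any $x$, and let $\sigma^q=q$. Both schedules apply one FAI. By the hypothesis of Theorem 2, the step of $x$ does not change its memento.

*CAS.* Call a process *effective* if its operation would change the value $v$. Choose $x$ to be effective if possible. If $q$ is not effective, let $\sigma^q=qx$. Otherwise $x$ is effective as well, and we let $\sigma^q=xq$, in which the CAS of $q$ fails. Either way, $x$ operates on the value $v$, and $q$ changes nothing.

*FAS.* Fix $y\in G$. Colour each of the other $K-1$ processes $q$ with the memento that $y$ would have after its step, if its response were the value that $q$ is about to store. There are at most $2^b$ colours, so some colour class has at least $8t+1$ members. Let $x$ be one of them, and let $Q$ consist of the others. Put $X=\{x,y\}$, $\sigma=xy$, and $\sigma^q=xqy$. In both schedules, $x$ receives $v$, the memento of $y$ becomes the common colour, and $y$ stores the final value. ∎

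Apply Lemma 10 to $G_1,\dots,G_h$ in this order, obtaining $X_j$, $Q_j$, $\sigma_j$, and $\sigma_j^q$. For $G_j$, use the value $v_j$ that its target has after $\sigma_1\cdots\sigma_{j-1}$.

Now let $X=X_1\cup\dots\cup X_h$. After $E_X\,\sigma_1\cdots\sigma_h$, crash every process in $X$. Then run these processes in round-robin order, each until it is in the remainder section. By (I1) and deadlock-freedom, this takes finitely many steps. Let $\rho$ be this schedule, including the crashes.

Let $D$ be the set of processes outside $X$ that are guardians of objects accessed during $\rho$. A process in $X$ has two passages, so it incurs at most $2t$ RMRs in total. In the CC model it therefore accesses at most $2t$ objects. In the DSM model it accesses at most $2t$ objects of which it is not itself the guardian, by (I5). Hence
$$|D|\le2t|X|\le4th.$$
The sets $Q_j$ are disjoint and have size at least $8t$, so at most $h/2$ of them are contained in $D$. From each of the others choose $q_j\in Q_j\setminus D$. Let $A'$ be the set of the chosen processes. Then $|A'|\ge h/2>a/(4K)\ge|A|/M$.

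For $S\subseteq A'$, define
$$E'_S=E_{X\cup S}\;\pi_1\cdots\pi_h\;\rho,$$
where $\pi_j=\sigma_j^{q_j}$ if $q_j$ was chosen and lies in $S$, and $\pi_j=\sigma_j$ otherwise. Keep the guardians that lie in $A'$.

**Lemma 11.** *The executions $E'_S$ form an $i$-family with active set $A'$.*

*Proof.* We compare $E'_S$ with $E'_\varnothing$, the execution that defined $\rho$. By (I3), Lemma 10, and induction on $j$, the target of $G_j$ has value $v_j$ when $\pi_j$ begins. Moreover, when $\rho$ begins, the two executions agree on the values of all targets and on the mementos of all processes in $X$. After the crashes, these processes are thus in the same states in both executions.

Any other object accessed during $\rho$ in $E'_\varnothing$ has no guardian in $S$, because $S$ is disjoint from $X\cup D$. By (I4), it also has the same value in both executions when $\rho$ begins. Therefore $\rho$ produces the same operations and responses in both. This gives (I1).

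Each $q_j\in S$ takes one more step. This step is an RMR, since steps of other processes cannot give $q_j$ a valid copy. This gives (I2).

The response of $q_j$ is determined by $v_j$ and $\sigma_j^{q_j}$. For $l\ne j$, both possible schedules $\pi_l$ are non-empty and apply operations of the same type to the same object. They thus have the same effect on the cache of $q_j$. The effect of $\rho$ on that cache does not depend on $S$ either. This gives (I3).

The final values of the targets, and of the objects accessed during $\rho$, do not depend on $S$. Every other object keeps the value that it had after $E_{X\cup S}$. That value depends only on whether $S$ contains its guardian. This gives (I4). Invariant (I5) is inherited. ∎

**Analysis:** If $n\ge M^{t+1}$, then we can carry out $t+1$ iterations and still have an active process. By (I2), it incurs $t+1$ RMRs in one passage, which contradicts the choice of $t$. Hence
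$$\log n<(t+1)\log M=(t+1)\bigl(b+O(\log(t+1))\bigr).$$
If $t\ge\log n$, there is nothing to prove. Otherwise, this inequality and $t\ge1$ give the lower bound of Theorem 2.

### 4.3 A Matching Algorithm

Jayanti, Jayanti, and Joshi [14] gave an RME algorithm that uses read, write, and FAS, needs no memento, and has RMR complexity $O(\log n/\log\log n)$ in both models. It covers the case $b\le\max\{2,\log\log n\}$.

For larger $b$, let $k=2^{b-1}-1\ge3$. As in [10, 14], we use an arbitration tree. It has degree $k$ and height $\lceil\log_k n\rceil$, and each process has its own leaf. Every inner node holds a conventional MCS lock [18]. This lock is starvation-free, uses read, write, FAS, and CAS, and costs $O(1)$ RMRs in both models. A process acquires the locks from its leaf to the root and releases them in the opposite order. Thus at most one process from each child uses a node at any time.

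In the tail of each MCS queue we store the index of that child, instead of a pointer to a queue record. Before its FAS, a process writes the pointer into a table under its index, where its successor looks it up. The entry is still valid then, because an MCS release cannot finish until the successor has linked itself. Every non-read operation now has at most $k+1=2^{b-1}$ possible responses.

We run this algorithm with the checkpoints of Section 3.2, treating each spin loop as one instruction. Every non-read instruction flips one bit of the memento and stores its response in the other $b-1$ bits. As in (P2), Recover() can tell whether such an instruction was executed, and it now finds the response in the memento.

So every non-read instruction is executed exactly once, and no response is lost. Apart from checkpoints and repeated reads, every execution is an execution of the conventional algorithm. Mutual exclusion, starvation-freedom, and critical section re-entry follow. A passage costs $O(\lceil\log_k n\rceil)=O(1+\log n/b)$ RMRs, which matches the lower bound because $b>\log\log n$. This completes the proof of Theorem 2.

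## 5 Conclusion

With read, write, CAS, FAS, and FAI, and with unbounded memory, the gap between recoverable and conventional mutual exclusion comes from one uncertainty: a crashed process does not know whether its last increment took place. One bit that resolves it gives constant RMR complexity. As long as FAI steps leave the memento unchanged, constant complexity requires $\Theta(\log n)$ surviving bits.

We do not know whether the bound $O(\log^* n)$ for the CC model without FAS can be reduced to a constant. Our one-bit algorithms also use fresh objects for every request and every batch, and we have not attempted to bound their space.
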